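# Lorentzian tails without a Lorentzian law: the generalized eigenvalues of Hankel pencils of regular stationary noise with finite variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\zeta_1,\dots,\zeta_{n/2}$ be the generalized eigenvalues of the Hankel pencil built from $n$ samples of a complex noise. If the noise is stationary, ergodic and regular, with finite nonzero variance, the distribution of $n\log|\zeta_j|$ converges to a law $\nu$ that does not depend on the noise. An exact identity for spherical noise gives $\nu((t,\infty))\sim 1/(2t)$. The density of $\nu$ is holomorphic in the strip $|\Im t|<\pi$, and these two facts imply that $\nu$ is not Lorentzian. This settles a conjecture of Bessis and Perotti for such noise. For nonconstant i.i.d. noise, the rescaled eigenvalues near a uniformly chosen point of the unit circle have the same limit as in the Gaussian case if and only if the truncated second moment is slowly varying.

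*Key words*: Padé approximants; Hankel pencils; condensed density; stationary processes.

*MSC 2020*: 15B52, 60B20, 41A21, 60G10.

## Introduction

Given $n=2p$ complex numbers $a_0,\dots,a_{n-1}$, the exponential interpolation problem asks for a measure with $p$ atoms that has them as moments:
$$a_k=\sum_{j=1}^p\gamma_j\zeta_j^k,\qquad 0\le k<n .$$
The nodes are the zeros of a polynomial $q(x)=\sum_{l=0}^pq_lx^l\not\equiv0$ satisfying
$$\sum_{l=0}^p q_la_{k+l}=0,\qquad 0\le k<p. \tag{1}$$
Put $U_m=(a_{k+l+m})_{0\le k,l<p}$. If $\det[U_1-xU_0]\not\equiv0$, then $q$ is a multiple of this determinant. Its zeros are the generalized eigenvalues of the pencil $[U_1,U_0]$, and $q$ is the denominator of the $[p-1,p]$ Padé approximant to the $Z$-transform of the data. If the pencil is singular, we allow any measurable choice of $q$ in (1). We always count $p$ zeros on the Riemann sphere.

When the data are pure noise, the condensed density $h_n=p^{-1}E\sum_j\delta_{\zeta_j}$ is the background against which a signal has to be detected. We write $\nu_n$ for the law of $n\log|\zeta|$ under $h_n$.

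For complex Gaussian white noise, Barone [3] showed that $h_n$ tends to the uniform measure on the unit circle. Bessis and Perotti [5] conjectured from simulations that the phase is uniform and the radial law is Lorentzian, whatever the noise. They proposed a width of order $(\log n)/n$, and reported evidence that universality extends to infinite variance. Barone [4] proved that $h_n$ is the same for all spherical noises with a density. He gave an integral representation and concluded from its form that the radial law is not Lorentzian at finite $n$. This leaves open non-spherical noise, and also the shape of the law for large $n$. Dostoglou and Valettas [6] obtained clustering near a circle for non-Gaussian coefficients, but far from the diagonal of the Padé table.

The analogous questions for polynomials with i.i.d. coefficients are treated in [9, 11, 13, 14]. There the polynomial is linear in the data, whereas $q$ is a determinant of order $p$.

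Call a stationary process *regular* if $E(a_0\mid\mathcal F_{-\infty})$ is constant, where $\mathcal F_k=\sigma(a_l:l\le k)$ and $\mathcal F_{-\infty}=\bigcap_k\mathcal F_k$. Every integrable process with trivial remote past is regular. We prove the following.

* There is a probability law $\nu$ such that $\nu_n\to\nu$ for every stationary, ergodic, regular noise with finite nonzero variance. The phases become uniform, and the rescaled eigenvalues near a uniformly chosen point of the circle converge to a universal point process (Theorems 4 and 5). No density, independence or mixing rate is assumed.
* The law $\nu$ is symmetric, $\nu((t,\infty))\sim1/(2t)$, and its density is holomorphic in $|\Im t|<\pi$ (Theorems 2 and 4). Thus the width has order $1/n$ and the tails are Lorentzian, but the law is not.
* For nonconstant i.i.d. noise, convergence to the universal point process holds if and only if $E|a_0|^2\mathbf 1_{|a_0|\le x}$ is slowly varying (Theorem 6).

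We obtain no closed formula for $\nu$. The necessity in the last statement concerns the point process, not the radial law alone.

Several ideas are borrowed. Theorem 1 is a loop equation of the kind used for matrix models. The averaging over one variable in Lemma 1 follows the pattern of [1]. Comparing limits conditionally on the disorder is an idea from [2], and the deletion argument in Theorem 3 was suggested by the Lieb–Schultz–Mattis theorem [10]. Theorem 5 adapts the martingale method of Peligrad and Wu [12].

There are two sections. Section 1 studies the shape of the condensed density near the circle and gives a criterion for universality. Section 2 examines three classes of noise.

## 1. The condensed density near the unit circle

Multiplying the data by a scalar does not move the $\zeta_j$. For spherical noise we may therefore take the $a_k$ to be independent standard complex Gaussians. The substitutions $a_k\to e^{ik\theta}a_k$ and $a_k\to a_{n-1-k}$ then show that the law of the zeros is invariant under rotations and under $\zeta\to1/\zeta$. In particular $\nu_n$ is symmetric. The letter $C$ denotes constants independent of $n$.

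**Theorem 1.** *Let the noise be spherical with a density, let $0<\rho<1$, and let $N$ be the expected number of $\zeta_j$ in $|\zeta|<\rho$. Then*
$$\rho^2E\,\frac{q''(\rho)}{q(\rho)}=\Big(p-\frac12\Big)N-\frac{\rho^2(p-2N)}{2(1-\rho^2)} .$$

*Proof.* Put $b_k=a_{k+1}-\rho a_k$ for $0\le k\le n-2$, and $H(b)=\det(b_{k+l})_{0\le k,l<p}$. Then $q(\rho)=H(b)$. With $H_k=\partial H/\partial b_k$ we have
$$\sum b_kH_k=pH,\quad \sum kb_{k-1}H_k=0,\quad q'(\rho)=-\sum a_kH_k,\quad q''(\rho)=-\sum ka_{k-1}H_k. \tag{2}$$
The first and third identities are immediate. For the others, let $\Delta$ be the Vandermonde determinant in $x_1,\dots,x_p$. By Heine's formula, applying the functional $x^k\mapsto b_k$ to $\Delta^2$ in each variable gives $p!\,H$. Applying it to $\sum_i\partial_i\Delta^2=0$ gives the second identity. The fourth follows by applying $x^k\mapsto a_k$ in each variable to
$$\sum_i\prod_{l\ne i}(x_l-\rho)\,\partial_i\Delta^2=-\Delta^2\,\partial_\rho^2\prod_l(x_l-\rho).$$

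Let $\Gamma$ be the Gaussian density of $b$, and set
$$M_{mk}=\int\log|H|^2\;\partial_k\bar\partial_m\Gamma .$$
This matrix is Hermitian. Both $|H|$ and $\Gamma$ are invariant under conjugation and under reversal of $b$. Hence $M$ is real symmetric and $M_{mk}=M_{n-2-m,\,n-2-k}$. Taking entries out of range to be zero and writing $S_d=\sum_kM_{k-d,k}$, we get
$$\sum_kkM_{k-d,k}=(p-1+d/2)S_d .$$

As a function of $b_k$, the ratio $H_k/H$ is a sum of at most $p$ terms $1/(b_k-c)$. So the expectations below converge absolutely, with bounds locally uniform in $\rho$. For a linear form $\xi$ in $a$ we have $E(\xi\mid b)\,\Gamma=-\sum_mE[\xi\bar b_m]\,\bar\partial_m\Gamma$. Integration by parts gives
$$E[\xi H_k/H]=\sum_mE[\xi\bar b_m]M_{mk}.$$
Also $\rho E[q'(\rho)/q(\rho)]=N$, by rotation invariance and the argument principle. Dividing (2) by $H$ and taking expectations therefore yields
$$(1+\rho^2)S_0-2\rho S_1=p,\qquad (1+\rho^2)(p-\tfrac12)S_1=\rho pS_2+\rho(p-1)S_0,$$
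$$N=\rho^2S_0-\rho S_1,\qquad E[q''(\rho)/q(\rho)]=-pS_2+\rho(p-\tfrac12)S_1 .$$
The first and third equations give
$$p-2N=(1-\rho^2)S_0. \tag{3}$$
Eliminating $S_2$ and $S_1$ from the fourth gives $\rho^2E[q''/q]=(p-\frac12)N-\rho^2S_0/2$. $\square$

We now introduce local coordinates, for arbitrary noise. Let $\theta$ be uniform on $[0,2\pi)$ and independent of the data, and put
$$x(z)=e^{i(\theta+2\pi z/n)},\qquad \Lambda=\mathbb Z+\tfrac12,\qquad F(x)=\sum_{k<n}a_kx^{-k}.$$
Equation (1) says that $Fq$ has no terms with exponents $0,-1,\dots,1-p$. No other exponent of $Fq$ is congruent to these modulo $n$. So (1) holds if and only if $Fq$ agrees, at the $n$ points $x(j)$, $j\in\Lambda$, with a polynomial $r$ such that $\deg r\le p$ and $r(0)=0$.

Let $s_n>0$ be a normalization, which may depend on the data, and define
$$g_j=F(x(j))/s_n,\qquad v(z)=(P(z),Q(z))=e^{-i\pi z/2}\big(r(x(z))/s_n,\;q(x(z))\big).$$
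The components of $v$ are exponential sums with frequencies in $[-\pi/2,\pi/2]$, and
$$P(j)=g_jQ(j),\qquad j\in\Lambda. \tag{4}$$
Let $\Xi_n$ be the point process of zeros of $Q$. A zero $z$ corresponds to an eigenvalue with $n\log|\zeta|=-2\pi\Im z$.

For Gaussian white noise we take $s_n=\sqrt n$. Any $n$ consecutive $g_j$ are then independent standard complex Gaussians, whatever the value of $\theta$.

Suppose that $\tilde v$ arises in the same way after one value $g_j$ in each period is replaced by $\tilde g_j$. Then $e^{i\pi z}\det(v,\tilde v)$ is a polynomial in $x(z)$ of degree at most $n$, which vanishes at $0$ and at the other $n-1$ nodes. Hence
$$\det(v,\tilde v)(z)=(g_j-\tilde g_j)Q(j)\tilde Q(j)L(z-j),\qquad L(z)=\frac{e^{i\pi z/n}\sin\pi z}{n\sin(\pi z/n)}. \tag{5}$$

**Lemma 1.** *For Gaussian white noise, normalize $\|v(0)\|=1$. There are random variables $K$ and $K_y$, with $EK\le C$ and $EK_y^{1/3}\le C$ for $1\le y\le n$, such that*
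$$\|v(z)\|\le K(1+|z|)^2e^{\pi|\Im z|/2},\qquad |Q(iy)|\ge \frac{e^{\pi y/2}}{K_y\,y^{3}} .$$

*Proof.* The system (4) has $n$ equations in $n+1$ unknowns. Almost surely it has rank $n$, and $P(z)Q(z)\neq0$ at a given $z$. It suffices to check this for one set of data. Take the values of $x/(x^p-c)$ with generic $c$. Counting zeros shows that every solution satisfies $r(x)(x^p-c)=s_n\,xq(x)$, so it is unique up to a constant.

By Cramer's rule we may write $v=v^0+g_jv^1$, up to a scalar, with $v^0,v^1$ independent of $g_j$. Letting $\tilde g_j\to g_j$ in (5) gives
$$\frac{Q(j)^2L(z-j)}{P(z)Q(z)}=\frac{P^1(z)}{P(z)}-\frac{Q^1(z)}{Q(z)} .$$
Each term on the right is $0$ or $1/(g_j-c)$, with $c$ independent of $g_j$. Therefore
$$E\,\frac{|Q(j)|^2}{|P(z)Q(z)|}\le\frac{C}{|L(z-j)|}. \tag{6}$$
Taking $z=0$ gives $E|Q(j)|^2\le C|j|$. By (4) and Cauchy–Schwarz, $E\|v(j)\|\le C|j|^{1/2}$.

Let $\varphi$ be a Schwartz function whose Fourier transform equals $1$ on $[-\pi/2,\pi/2]$ and is supported in $(-\pi,\pi)$. Poisson summation gives $v(x)=\sum_jv(j)\varphi(x-j)$ for real $x$. This proves the first bound on the real line, with $K=C\sum_j\|v(j)\|/j^2$. The Phragmén–Lindelöf principle, applied to $e^{\pm i\pi z/2}v(z)/(z\pm i)^2$, extends it to the plane.

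The same formula at $x=0$ gives
$$1\le G\sum_jj^{-4}|Q(j)|^2,\qquad G=\sum_jj^4|\varphi(-j)|^2(1+|g_j|^2),\qquad EG\le C.$$
For $1\le y\le n$ we have $|L(iy-j)|\ge e^{\pi y}/(Cy|j|)$. By (6),
$$\sum_jj^{-4}|Q(j)|^2=Y\,ye^{-\pi y}|P(iy)Q(iy)|\quad\text{with } EY\le C.$$
The second bound follows with $K_y=4KGY$, and Hölder's inequality bounds $EK_y^{1/3}$. $\square$

**Theorem 2.** *For spherical noise with a density, the sequence $\nu_n$ is tight. Every limit point $\nu$ satisfies*
$$\nu((t,\infty))\sim\frac1{2t}\qquad(t\to\infty)$$
*and has an even density that is holomorphic in $|\Im t|<\pi$. The densities converge locally uniformly along the corresponding subsequence. No limit point is Lorentzian.*

*Proof.* Put $T_n(t)=\nu_n((t,\infty))$. By symmetry this equals $N/p$ at $\rho=e^{-t/n}$. For $f(z)=e^{i\pi z/2}Q(z)$ and $t=2\pi\Im z>0$, Theorem 1 becomes
$$-\frac1{\pi^2}E\frac{f''(z)}{f(z)}=\Big(1+\frac1n\Big)T_n(t)-\frac{1-2T_n(t)}{n(e^{2t/n}-1)}. \tag{7}$$

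We show that the left side is small after averaging. For $2\le y\le n$ put
$$f_y(w)=f(yw),\qquad A=1+\log\max_{|w-i|\le1}|f_y(w)/f_y(i)| .$$
Lemma 1 gives $EA^2\le C\log^2y$. By Jensen's formula, $f_y$ has $O(A)$ zeros $w_l$ in $|w-i|\le\frac12$, and almost surely they are simple. By the Borel–Carathéodory inequality in Landau's form [15, §3.9], the function $\psi=f_y'/f_y-\sum_l(w-w_l)^{-1}$ is holomorphic and $O(A)$ in $|w-i|\le\frac14$. We have
$$\frac{f_y''}{f_y}=\sum_{l\ne m}\frac1{(w-w_l)(w-w_m)}+2\psi\sum_l\frac1{w-w_l}+\psi^2+\psi' .$$

Let $\chi$ be a smooth probability density supported in $|w-i|<\varepsilon<\frac18$. Its Cauchy transform is Lipschitz, so each term of the double sum has integral $O_\chi(1)$ against $\chi$. Hence $|\int\chi f_y''/f_y|\le C_\chi A^2$. The average of (7) over $z=yw$, with weight $\chi(w)$, is therefore $O_\chi(y^{-2}\log^2y)$. Since $T_n$ is monotone, for large $t$ we get
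$$\limsup_nT_n((1+\varepsilon)t)\le\frac1{2(1-\varepsilon)t}+O_\varepsilon\Big(\frac{\log^2t}{t^2}\Big),$$
$$\liminf_nT_n((1-\varepsilon)t)\ge\frac1{2(1+\varepsilon)t}-O_\varepsilon\Big(\frac{\log^2t}{t^2}\Big).$$
This proves tightness and the tail asymptotics.

For analyticity we return to (3). The covariance of $b/\sqrt\rho$ is tridiagonal with rows $(-1,\,2+s,\,-1)$, where $s=4\sinh^2(t/2n)$. Its eigenvalues and eigenvectors are
$$\lambda_k+s,\quad\lambda_k=4\sin^2\frac{\pi k}{2n},\qquad \Big(\sin\frac{\pi k(l+1)}n\Big)_{0\le l\le n-2},\qquad 1\le k<n.$$
Let $\xi_k$ be the coordinates of $b/\sqrt\rho$ in the corresponding orthonormal basis. They are independent Gaussians. Each eigenvector generates a Hankel matrix of rank at most two, so $H$ has at most two roots $\omega$ as a polynomial in $\xi_k$. Computing the trace $S_0$ in this basis, with $\partial\bar\partial\log|\xi-\omega|^2=\pi\delta_\omega$, we obtain from (3)
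$$\nu_n([-t,t])=\frac4n\sinh\frac tn\;\sum_{k=1}^{n-1}E\sum_\omega\frac{e^{-|\omega|^2/(\lambda_k+s)}}{\lambda_k+s}. \tag{8}$$

The $k$-th expectation is an integral against
$$\prod_{l\ne k}\frac{e^{-|\xi_l|^2/(\lambda_l+s)}}{\pi(\lambda_l+s)},$$
and the roots are functions of the $\xi_l$ alone. So it is holomorphic in $\Re s>-\lambda_1$. There the $l$-th factor has $L^1$ norm $|\lambda_l+s|/(\lambda_l+\Re s)$. The sum over $k$ in (8) is consequently at most
$$2W e^{|\Im s|W},\qquad W=\sum_k(\lambda_k+\Re s)^{-1},$$
in modulus.

Let $t$ range over a compact subset of $|\Im t|<\pi$. Then $n^2s\to t^2$ and $\Re t^2>-\pi^2$, while $n^2\lambda_1\to\pi^2$ and $n^2\lambda_k\ge4k^2$. Thus $W=O(n^2)$, and for large $n$ the right side of (8) is holomorphic, odd and uniformly bounded there. Half its derivative is the density of $\nu_n$. Montel's theorem gives the assertions on densities.

Finally, a symmetric Lorentzian law has density $\gamma/(\pi(t^2+\gamma^2))$. The tail asymptotics would force $\gamma=\pi/2$, which puts a pole at $i\pi/2$, inside the strip. $\square$

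We turn to general noise. A *solution* for a sequence $(g_j)_{j\in\Lambda}$ is a nonzero pair $v=(P,Q)$ of entire functions satisfying (4). Solutions are taken up to a constant factor, with locally uniform convergence. For these objects, *stationary* refers to the shift $z\to z+1$.

Let $m_R$ denote the mean over $|z|=R$, and put
$$\tau(v)=\liminf_{R\to\infty}\frac{m_R(\log\|v\|)}{R}.$$
If $\mu$ is the Riesz measure of $\log\|v\|$, Jensen's formula reads
$$m_R(\log\|v\|)-m_1(\log\|v\|)=\int_1^R\mu(|z|<t)\,\frac{dt}t. \tag{9}$$
It shows that $\tau$ is shift invariant. Note also that $m_R(\pi|\Im z|/2)=R$ and $m_R(\log|\cos\pi z|)=2R+O(\log R)$.

We shall use the following fact several times.

**(Z)** *Let a random entire function $f$ have a stationary zero set. Almost surely on the event $\liminf m_R(\log|f|)/R\le0$, either $f\equiv0$ or $f$ has no zeros.*

Indeed, by Birkhoff's theorem, a stationary set that meets one of the boxes $[k,k+1)\times[-m,m]$, $k\in\mathbb Z$, meets them with positive frequency. Jensen's formula then makes the lower limit positive.

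**Lemma 2.** *Let the law of the data be arbitrary for each $n$, and suppose that $g$ converges in distribution. Along a subsequence, $(g,v)$ converges in distribution to a stationary pair in which $v$ is a solution for $g$ and $E\tau(v)\le1$.*

*Proof.* Replacing $\theta$ by $\theta+2\pi/n$ shows that $(g,v)$ is stationary for every $n$.

Let $f\not\equiv0$ be a polynomial of degree at most $p$ with zeros $\omega$, and let $x$ be uniform on the unit circle. From $\log|1+w|\le\Re w+|w|^2/2$ we get
$$\log\Big|\frac{f(x(1+w))}{f(x)}\Big|\le|w|\,\Big|\frac{f'(x)}{f(x)}\Big|+\frac{|w|^2}2\sum_\omega|x-\omega|^{-2}.$$
We have $E|f'/f|^{1/2}\le Cp^{1/2}$. This is Kolmogorov's inequality for functions with real part of constant sign, applied to $\sum(x+\omega)/(x-\omega)$ over the interior zeros and over the remaining zeros separately. Moreover, off an event of probability $O(\delta)$ no zero lies within $\delta/n$ of $x$, and there $n^{-2}\sum|x-\omega|^{-2}$ has integral $O(1/\delta)$. So the entire functions $f(xe^{2\pi iz/n})/f(x)$ are tight, uniformly in $f$ and $n$.

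Let $U$ be an independent uniform variable on $[0,1]$. The data and $n\theta\bmod2\pi$ determine $q$ and $r$, and conditionally on them $x(U)$ is uniform. Hence $v(U+\cdot)/\|v(U)\|$ is tight, and therefore so is $v$ up to constants. Stationarity and (4) pass to the limit.

For finite $n$, the measure $\mu$ has mass at most $p$ in a period of length $n$. Its expected mass in a vertical strip of width one is thus at most $\frac12$, and (9) has expectation at most $R+\log R$. This bound passes to the limit by lower semicontinuity. Fatou's lemma gives $E\tau\le1$. $\square$

We construct a reference solution from Gaussian white noise. For each $j$, let $\tilde v_j$ be obtained by resampling $g_j$ independently. It has the same law as $v$. Fix a joint subsequential limit of $g$, $v$, the resampled values and all the $\tilde v_j$. It is stationary, the $g_j$ are i.i.d., and $v$ and each $\tilde v_j$ satisfy the first bound of Lemma 1.

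In this limit $Q\not\equiv0$. Otherwise $P$ would vanish on $\Lambda$, giving $\tau(v)\ge2$. The zeros of $Q$ are invariant in law under all real translations, so $Q(j)\ne0$ almost surely, and likewise for $\tilde v_j$. By (5), a constant multiple $u_j$ of $(z-j)\tilde v_j(z)$ is a solution for $g$ with
$$\det(v,u_j)=\cos\pi z,\qquad \|u_j(z)\|=O\big((1+|z|)^3e^{\pi|\Im z|/2}\big). \tag{10}$$
It follows that $v$ vanishes nowhere and that $m_R(\log\|v\|)=R+O(\log R)$.

**Theorem 3.** *Let $v_1$ be a solution for the same i.i.d. Gaussian sequence $g$. Suppose that it is jointly stationary with $(g,v,(u_j))$ and that $E\tau(v_1)\le1$. Then almost surely $v_1=fv$, with $f$ entire and without zeros.*

*Proof.* The function $\beta=\det(v,v_1)/\cos\pi z$ is entire by (4), and
$$\liminf_R\,m_R(\log|\beta|)/R\le\tau(v_1)-1.$$
We claim that the invariant event $\mathcal A=\{\tau(v_1)\le1,\ \beta\not\equiv0\}$ is null. Granting this, on $\{\tau(v_1)\le1\}$ we have $v_1=fv$ with $f$ entire. By (Z), $f$ has no zeros, and so $\tau(v_1)=1$ there. Thus $\tau(v_1)\ge1$ almost surely. The hypothesis forces equality, and the theorem follows.

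Suppose that $\mathcal A$ has positive probability, and condition on it. Stationarity is preserved, and by ergodicity so is the law of $g$. By (Z), $\beta$ has no zeros. Dividing $v_1$ by $\beta$, which does not change $\tau(v_1)$, we may assume that
$$\det(v,v_1)=\cos\pi z .$$

*Step 1: growth of $v_1$.* By (10), $v_1=u_j+\alpha_jv$ with $\alpha_j$ entire, and $\det(v_1,u_j)=\alpha_j\cos\pi z$. Hence
$$\max(1,|\alpha_j|)\,|\cos\pi z|\le\|v_1\|\max(\|v\|,\|u_j\|).$$
So $m_R(\log^+|\alpha_j|)=o(R)$ along a sequence of radii. Along that sequence, subharmonicity and Cauchy's estimate give $\log|\alpha_j^{(7)}|\le o(R)$ on $|z|\le R/3$.

By (10), the entire function $\alpha_j-\alpha_k=\det(u_k,u_j)/\cos\pi z$ is a polynomial of degree at most six. Therefore $\alpha_j^{(7)}$ does not depend on $j$, and its zero set is stationary. By (Z), either it vanishes identically or its log modulus is harmonic. In the second case the growth bound makes it constant. Thus $\alpha_j$ is a polynomial, and $\|v_1(z)\|e^{-\pi|\Im z|/2}$ grows at most polynomially.

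*Step 2: harmonic majorants.* For $k\in\mathbb Z$ put $\ell_k=\log\max_{|x-k|\le1/2}\|v(x)\|$, the maximum being over real $x$. Define $\ell^1_k$ in the same way for $v_1$. Rescale $v$ and $v_1$ by reciprocal constants so that $\ell_0=0$.

Lemma 1 gives $Ee^{\ell_k}\le C(1+|k|)^2$. By stationarity, $-\ell_k$ has the law of $\ell_{-k}$. Hence
$$\|\ell_k\|_{L^2}\le C\log(2+|k|),\qquad \ell_k=O(\log(2+|k|))\ \text{ a.s.} \tag{11}$$
The sequence $d_k=\ell_k+\ell_k^1$ is stationary. It is nonnegative because $|\cos\pi k|=1$, and it is $O(\log(2+|k|))$ by Step 1.

Regard $\ell$ and $d$ as step functions on $\mathbb R$, and let $B$ and $D$ be their Poisson integrals in the two half-planes. Writing $y=\Im z$, the Phragmén–Lindelöf principle gives
$$\|v\|\le e^{\pi|y|/2+B},\qquad \|v_1\|\le e^{\pi|y|/2-B+D}. \tag{12}$$
For large $z$ we have $B=O(\log|z|)$, and hence $|\nabla B|=O(|y|^{-1}\log|z|)$.

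In every region $|y|\ge c|z|$ we also have $D=o(\log|z|)$. To see this, let $\delta_m$ be the frequency of the indices with $d_k>m$. In such a region the Poisson kernel is at most $C_c|z|/(|z|^2+x^2)$, so $D\le m+O(\delta_m\log|z|)+o(\log|z|)$. By Birkhoff's theorem $\delta_m$ exists, and it tends to $0$ almost surely as $m\to\infty$.

Let $f$ be $v$ or $v_1$, and let $b$ be $B$ or $-B$ respectively. Apply Cauchy's estimate to $e^{i\pi z\,\mathrm{sgn}(y)/2}f(z)$ on discs of radius $|y|/\log|y|$. For $|\Re z|\le\frac14$ and $|y|\to\infty$ we obtain
$$f(z+1)=-i\,\mathrm{sgn}(y)f(z)+O\big(|y|^{-1+o(1)}e^{\pi|y|/2+b(z)}\big). \tag{13}$$

*Step 3: deleting one datum.* Put $\hat g_j=g_j$ for $j<0$ and $\hat g_j=g_{j+1}$ for $j>0$. This sequence has the law of $g$. On an enlarged probability space choose $\hat v,\hat v_1$ so that $(\hat g,\hat v,\hat v_1)$ has the law of $(g,v,v_1)$. Write $v_0=v$ and $\hat v_0=\hat v$. For $k,l\in\{0,1\}$ define
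$$w_L^{kl}(z)=\frac{\det(v_k(z),\hat v_l(z))}{\cos\pi z},\qquad w_R^{kl}(z)=\frac{\det(v_k(z+1),\hat v_l(z))}{\cos\pi z}.$$
By (4), these are holomorphic in $\Re z<\frac12$ and $\Re z>-\frac12$ respectively. They grow at most polynomially in $\Re z\le\frac14$ and $\Re z\ge-\frac14$.

Put $X^{kl}=(-1)^kB+(-1)^l\hat B$. In the strip $|\Re z|\le\frac14$, (12) and (13) give
$$|w_L^{kl}|\le|y|^{o(1)}e^{X^{kl}},\qquad w_R^{kl}=-i\,\mathrm{sgn}(y)\,w_L^{kl}+O\big(|y|^{-1+o(1)}e^{X^{kl}}\big). \tag{14}$$
Let $\Pi_L=w_L^{00}w_L^{11}$ and $\Pi_R=-w_R^{00}w_R^{11}$. Since $X^{00}+X^{11}=0$, in the strip both are at most $|y|^{o(1)}$ in modulus, and $J=\Pi_R-\Pi_L=O(|y|^{-1+o(1)})$.

Cauchy's formula gives $J=I_+-I_-$ inside the strip, where $I_\pm$ is the Cauchy integral of $J$ over the line $\Re z=\pm\frac14$. So $\Pi_L+I_+$ and $\Pi_R+I_-$ together define an entire function. Because $J$ is square integrable on both lines, $I_+\to0$ at infinity in $\Re z\le0$, and $I_-\to0$ at infinity in $\Re z\ge0$. The entire function is therefore a polynomial. It is at most $|y|^{o(1)}$ on the imaginary axis, so it is a constant $c$.

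Let $w^{kl}$ denote $w_L^{kl}$ in the left half-plane and $w_R^{kl}$ in the right one. By the Plücker identity, $w^{00}w^{11}-w^{01}w^{10}$ equals $1$ on the left and $-1$ on the right. Thus
$$|w^{00}w^{11}|\to|c|,\qquad|w^{01}w^{10}|\to|c-1|\qquad(z\to\infty).$$
At least one limit is positive. Let $w=w^{0l}$ be the first factor of such a product, and let $X=X^{0l}=B+\epsilon\hat B$, where $\epsilon=\pm1$.

For large $z$, the function $w$ has no zeros and $\log|w|=O(\log|z|)$. Applying (12) to both factors gives $\log|w|=X+o(\log|z|)$ in every region $|y|\ge c'|z|$. Consequently
$$m_R(\log|w|)=m_R(X)+o(\log R).$$

By the Cauchy–Riemann equations, $2\pi R\frac{d}{dR}m_R(\log|w|)$ is the sum of the increments of $\arg w$ along the two half circles. By (14), $w_R/w_L\to\mp i$ at the points $\pm iR$. The sum of the increments is therefore $\pi+o(1)$ modulo $2\pi$. Being continuous in $R$, it converges. We conclude that almost surely
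$$\frac{m_R(B)+\epsilon\,m_R(\hat B)}{\log R}\longrightarrow\kappa\in\mathbb Z+\tfrac12. \tag{15}$$

*Step 4: contradiction.* We have $m_R(B)=\sum_kc_R(k)\ell_k$, where $c_R$ is a deterministic symmetric probability vector with $\sum_kc_R(k)\log(2+|k|)=O(\log R)$. By (11), $Z_R=m_R(B)/\log R$ is bounded in $L^2$.

Let $\mathcal T$ be the unitary shift operator, so that $\ell_{k+1}-\ell_k=\mathcal T^k\ell_1$. If $\phi$ is invariant, then $\langle\ell_k+\ell_{-k},\phi\rangle=0$, and so $\langle Z_R,\phi\rangle=0$. If $\phi=\psi-\mathcal T\psi$, then $\langle\ell_k,\phi\rangle$ telescopes and is bounded in $k$, and so $\langle Z_R,\phi\rangle\to0$. Functions of these two kinds span a dense subspace. Hence $Z_R\to0$ weakly.

Weak convergence persists on the enlarged space and after multiplication by $\epsilon$, and the same argument applies to $\hat B$. The left side of (15) thus tends weakly to $0$. This contradicts $|\kappa|\ge\frac12$. $\square$

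Our criterion for universality involves only the Fourier transform of the data near a random frequency.

**(G)** *For some normalization $s_n$, the finite-dimensional distributions of $(g_j)_{j\in\Lambda}$ converge to those of $(\sigma\eta_j)$, where the $\eta_j$ are i.i.d. standard complex Gaussians and $\sigma>0$ is independent of them.*

Spherical noise with a density satisfies (G), with $s_n=\|a\|$.

**Theorem 4.** *There are a point process $\Xi$, ergodic under the unit shift, and a probability law $\nu$ with the following properties. For every noise satisfying (G), $\Xi_n\to\Xi$ in distribution, and*
$$\frac1p\sum_{\zeta_j\neq0,\infty}\delta_{(\zeta_j/|\zeta_j|,\;n\log|\zeta_j|)}\longrightarrow \mathrm{Unif}(|x|=1)\otimes\nu$$
*weakly, in probability. In particular $\nu_n\to\nu$. The law $\nu$ has all the properties listed in Theorem 2.*

*Proof.* Let $(g,v_1)$ be any subsequential limit given by Lemma 2. By the law of large numbers, $\sigma$ is an invariant function of $g$. Dividing $g$ and the first component of $v_1$ by $\sigma$ changes neither stationarity nor $\tau$. So we may assume that $g$ is i.i.d. standard Gaussian.

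Couple $v_1$ with the reference system, conditionally independently given $g$. This coupling is stationary. By Theorem 3, the second component of $v_1$ has the same zeros as the reference $Q$. Call this zero process $\Xi$. Hurwitz's theorem gives $\Xi_n\to\Xi$ along the whole sequence. Taking for $v_1$ a conditionally independent copy of $v$ shows that $\Xi$ is a shift-equivariant function of $g$. It is therefore ergodic.

For Gaussian white noise, the intensity of $\Xi_n$ in the coordinates $(\Re z,-2\pi\Im z)$ is $\frac12dx\otimes\nu_n$. By Lemma 1 with $y=1$ and Jensen's formula, the number of zeros in a fixed disc is bounded in $L^2$. So the intensities converge. By Theorem 2, $\nu_n$ converges to a probability law $\nu$ with the properties stated there, and $\Xi$ has intensity $\frac12dx\otimes\nu$.

Return to general noise. Take nonnegative continuous functions $\chi$ on the circle and $\psi,f_0$ on $\mathbb R$, the last two compactly supported, with $\int f_0=1$. Put $f(z)=f_0(\Re z)\psi(-2\pi\Im z)$. Then
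$$\frac1p\sum_j\chi(\zeta_j/|\zeta_j|)\,\psi(n\log|\zeta_j|)=2\int\chi(e^{i\theta})\,\Xi_n(f)\,\frac{d\theta}{2\pi}+o(1).$$
Bound $\Xi_n(f)$ from below by $\min(m,\Xi_n(f))$. Replacing the latter by its average over $k$ successive unit shifts changes the integral by $o(1)$. As $n\to\infty$ and then $k\to\infty$, this average tends to $E\min(m,\Xi(f))$ in $L^1$, by ergodicity.

Letting $m\to\infty$, we find that the left side is at least $\int\chi\frac{d\theta}{2\pi}\int\psi\,d\nu-o(1)$ in probability. The empirical measures have mass at most one and the proposed limit has mass one. These lower bounds therefore imply convergence. $\square$

## 2. Examples

We consider three classes of noise: regular stationary, independent, and almost periodic.

**Theorem 5.** *Every stationary, ergodic, regular complex process with finite nonzero variance satisfies (G), with $s_n=\sqrt n$. This remains true after adding a fixed signal $\sum_{m=1}^dc_mz_m^k$ with all $|z_m|\le1$.*

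*Proof.* For almost every $\theta$, the signal and the mean contribute $O(1)$ to $F(x(j))$. We may therefore discard both.

Put $\mathcal P_k=E(\cdot\mid\mathcal F_k)-E(\cdot\mid\mathcal F_{k-1})$ and $\delta_m=E|\mathcal P_0a_m|^2$. Regularity gives $\sum_m\delta_m=E|a_0|^2$. Define
$$D_k(\theta)=\sum_{m\ge0}\mathcal P_ka_{k+m}\,e^{-im\theta},\qquad \sigma(\theta)^2=E|D_0(\theta)|^2 .$$
For almost every $\theta$, the $D_k(\theta)$ are stationary ergodic martingale differences. Also $\sigma(\theta)>0$ almost everywhere, since $D_0$ is a nonzero vector-valued $H^2$ function of $e^{-i\theta}$. By Parseval's identity,
$$E\int\Big|F(e^{i\theta})-\sum_{k<n}D_k(\theta)e^{-ik\theta}\Big|^2\frac{d\theta}{2\pi}=2\sum_m\min(m,n)\,\delta_m=o(n).$$

Translation in $\theta$ is continuous in $L^2$. So for finitely many coefficients $\alpha_j$, and $c(u)=\sum_j\alpha_je^{-2\pi iju}$, we have in $L^2$
$$\Re\sum_j\alpha_jg_j=\sum_{k<n}Y_k+o(1),\qquad Y_k=n^{-1/2}\,\Re\big(c(k/n)D_k(\theta)e^{-ik\theta}\big).$$
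Fix $\theta$. Then $\max_k|Y_k|\to0$ in $L^2$, and
$$\sum_kY_k^2=\frac1{2n}\sum_k|c(k/n)|^2|D_k|^2+\frac1{2n}\Re\sum_kc(k/n)^2D_k^2e^{-2ik\theta}.$$
Approximate $c$ by step functions and apply the mean ergodic theorem. The first term tends in $L^1$ to $\frac12\sigma(\theta)^2\sum|\alpha_j|^2$. The second tends to $0$ unless $e^{2i\theta}$ is one of the countably many eigenvalues of the shift.

These are the hypotheses of the martingale central limit theorem [8, Theorem 3.2]. So $\sum Y_k$ is asymptotically normal with that variance. Integrating over $\theta$ gives (G) with $\sigma=\sigma(\theta)$. $\square$

For independent noise the universality class of $\Xi$ can be described exactly.

**Theorem 6.** *Let the $a_k$ be i.i.d. and nonconstant. Then $\Xi_n\to\Xi$ in distribution if and only if $V(x)=E|a_0|^2\mathbf 1_{|a_0|\le x}$ is slowly varying at infinity. In that case all the conclusions of Theorem 4 hold.*

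*Proof.* We use the classical fact [7, §XVII.5] that $V$ is slowly varying if and only if $x^2\Pr(|a_0|>x)/V(x)\to0$.

Suppose that $V$ is slowly varying. By Theorem 5 we may assume that $V\to\infty$. Choose $s_n\to\infty$ with $nV(s_n)/s_n^2\to1$. If $\varepsilon_n\to0$ slowly enough, then
$$n\Pr(|a_0|>\varepsilon_ns_n)\to0,\qquad nV(\varepsilon_ns_n)/s_n^2\to1 .$$
So we may truncate the data at $\varepsilon_ns_n$. The truncated means are bounded and contribute $O(1)$ to $F$ for fixed $\theta\ne0$. With $c$ as above and $\theta\notin\pi\mathbb Z$, we have $\sum_kc(k/n)^2e^{-2ik\theta}=O(1)$. Lindeberg's theorem now gives (G) with $\sigma=1$.

Conversely, suppose that $V$ is not slowly varying but $\Xi_n\to\Xi$. There are $x_i\to\infty$ with $V(x_i)\le Cx_i^2\Pr(|a_0|>x_i)$. Fix a small $\delta>0$, and choose even $n=n_i$ with $n\Pr(|a_0|>x_i)\to\delta$. Let $\mathcal E_i$ be the event that exactly one index $m<n$ has $|a_m|>x_i$, and that $|m/n-\frac14|\le\delta$. Its probability tends to $2\delta^2e^{-\delta}>0$.

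Every limit of the conditional law of $\Xi_n$ given $\mathcal E_i$ is stationary and is dominated by a multiple of the law of $\Xi$. By ergodicity it equals that law.

Given $\mathcal E_i$, the expectation of $\sum_{k\ne m}|a_k/a_m|^2$ is $O(\delta)$. Take $s_n=|a_m|$. By Parseval's identity, $g_j$ differs from $(a_m/|a_m|)\,x(j)^{-m}$ by $O(\sqrt\delta)$ in $L^2$. Let $\delta\to0$ along a diagonal sequence and apply Lemma 2, jointly with $\Xi_n$. We obtain a solution $v$ for
$$g_j=ce^{-i\pi j/2},\qquad|c|=1,$$
with $E\tau(v)\le1$. Whenever $Q\not\equiv0$, its zeros coincide with a copy of $\Xi$.

Consider the event $\tau(v)\le1$, which has positive probability. The function $f=P-ce^{-i\pi z/2}Q$ vanishes on $\Lambda$, while $\liminf m_R(\log|f|)/R\le\frac32<2$. By Jensen's formula $f\equiv0$. Hence $Q\not\equiv0$ and
$$m_R(\log\|v\|)\ge m_R(\log|Q|)+R/2 .$$
Since $\Xi$ is ergodic with intensity $\frac12dx\otimes\nu$, Jensen's formula also gives $\liminf m_R(\log|Q|)/R\ge1$. Thus $\tau(v)\ge\frac32$, a contradiction. $\square$

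The last example shows that regularity cannot be dropped from Theorem 5. Let
$$a_k=\sum_{m\ge1}c_me^{i(k\omega_m+\phi_m)},$$
where the $\phi_m$ are independent uniform phases, the $c_m>0$ are summable, $\omega_m\in(0,1)$, and $2\pi,\omega_1,\omega_2,\dots$ are rationally independent. This process is bounded, stationary and ergodic.

If the sum is cut after $p$ terms, then $U_0$ is invertible and the generalized eigenvalues are $e^{i\omega_1},\dots,e^{i\omega_p}$. By compactness in the phases, they move by at most $n^{-2}$ when the remaining terms are restored, provided that $\sum_{m>p}c_m$ is small enough. We can arrange this for every $p$ by choosing the $c_m$ inductively.

Then $\nu_n\to\delta_0$, and the phases stay in a fixed arc. In particular, the uniform limit asserted for all stationary processes in the proof of [4, Theorem 1] requires an additional hypothesis.
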